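\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\RNC}{\mathcal{RNC}}
\newcommand{\NL}{\mathcal{NL}}
\newcommand{\UL}{\mathcal{UL}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Parallel approximation of minimum routing cost spanning trees by discounted shortest paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a connected undirected graph with nonnegative integer edge weights.
The {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem is to choose a
spanning tree in which the sum of all pairwise distances is smallest.
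Chang and Lyuu proved that, for every constant $\epsilon>0$ and unary weights,
the problem can be approximated within $4/3+\epsilon$ in $\RNC^2$.
Their proof combines an approximation theorem of Wu, Chao and Tang with the
isolation lemma and double counting.
We give a short, self-contained proof that uses none of the three.
It yields a stronger statement: for every constant $\epsilon>0$, ratio
$1+\epsilon$ is attainable in deterministic $\NC^2$, even with binary weights.
The algorithm discounts the weights along a constant number of shortest paths
and then takes a shortest path tree.
We also obtain deterministic $\NC^2$ algorithms of ratio $2$ for the
sum-requirement and weighted two-source variants, for which Chang and Lyuu gave
randomized algorithms of ratio $2+o(1)$.
\end{abstract}

\section{Introduction}

Take a connected undirected graph $G=(V,E)$ on $n$ vertices whose edges carry
nonnegative weights $w$. A spanning tree $T$ determines a distance $d_T(u,v)$
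between any two vertices, and $\sum_{u,v\in V}d_T(u,v)$ is called its routing
cost. Minimizing this cost is the {\sc Minimum Routing Cost Spanning Tree}
(MRCT) problem. It goes back to Hu \cite{Hu74}, is $\mathcal{NP}$-hard
\cite{JLK78}, and arises in network design and sequence alignment
\cite{WLB00}.

Wong \cite{Won80} showed that the best shortest path tree is within a factor
$2$ of the optimum. Wu, Chao and Tang \cite{WCT00b} reached $4/3+\epsilon$ with
general stars, in which every vertex is joined by a shortest path to a core
that imitates a separator of an optimal tree. Wu et al.\ \cite{WLB00} gave a
polynomial-time approximation scheme. They reduce the problem to metric graphs,
prove that some tree with boundedly many internal vertices is nearly optimal
there, and find the best such tree by solving assignment problems. The book
\cite{WC04} presents these methods. Distributed algorithms are studied in
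\cite{HHW14} and parameterized ones in \cite{BFH26}.

Two variants will also concern us. In the {\sc Sum-Requirement Optimal
Communication Spanning Tree} (SROCT) problem, the distance $d_T(u,v)$ is counted
$r(u)+r(v)$ times, for given vertex requirements $r$. In the weighted $2$-MRCT
problem, only distances from two sources are counted, those from the first
source with a multiplier $\lambda\ge1$. Both have sequential $2$-approximation
algorithms \cite{WCT00a,Wu02}.

Chang and Lyuu \cite{CL07} studied these problems in parallel. Their main
theorem \cite[Theorem~17]{CL07} gives, for each constant $\epsilon>0$, an
$\RNC^2$ algorithm for graphs with weights in $\{0,\ldots,\mathrm{poly}(n)\}$.
The algorithm recognizes disconnected graphs. On a connected graph it
unambiguously outputs either a $(4/3+\epsilon)$-approximate MRCT or, with
probability at most $1/(2n)$, the word ``fail.'' The proof imports the
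approximation guarantee from \cite{WCT00b}. It makes shortest paths unique by a
random perturbation, finds them by the double counting technique of \cite{RA00},
assembles cores and stars in unambiguous logarithmic space, and finally bounds
the error caused by the perturbation.

We reprove this theorem in a stronger form. Theorem~\ref{main} achieves ratio
$1+\epsilon$ for every constant $\epsilon>0$, uses no randomness, and allows
nonnegative integer weights written in binary. For the two variants, with
integer requirements and rational $\lambda$, we achieve ratio $2$ in $\NC^2$,
which implies \cite[Theorems~20 and~22]{CL07}. The only outside facts used for
these three results are the textbook circuits for integer arithmetic.

The proof rests on one inequality. If a fraction $p$ of the vertices lies below
an edge $e$ of a rooted tree, then $e$ contributes $p(1-p)\,w(e)$ to the
normalized routing cost. For every $q$,
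\begin{equation}\label{tangent}
p(1-p)\le q^2+(1-2q)\,p,
\end{equation}
since the two sides differ by $(p-q)^2$. Once a value $q(e)\le 1/2$ has been
fixed for each edge, the terms involving $p$ on the right add up to the average
distance to the root under the discounted weights $(1-2q)w$. A shortest path
tree minimizes that average. To find a good $q$, we round the fractions $p$ of
an optimal tree down to multiples of $1/k$. The nonzero values are then constant
along at most $k^2$ paths, and it is enough to guess the endpoints and the value
of each path.

Removing the randomness from \cite{CL07} would not by itself remove the
dependence on \cite{WCT00b}; inequality~(\ref{tangent}) takes care of both. The
guessed paths serve only to define weights, so they may overlap or form cycles,
and ties among shortest paths may be broken arbitrarily. There is no core to
build. Nor is there a metric reduction or an assignment problem, as there is in
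\cite{WLB00}.

Several ingredients are borrowed. Cutting the heavily used part of an optimal
tree into few paths and guessing their endpoints is the idea behind the
separators and spines of \cite{WCT00b,WLB00}, which are the closest predecessors
of our analysis. Replacing a concave cost by tangent lines, each with a fixed
charge and a unit price, is standard for concave-cost flows; see \cite{MS12}.
Reading the cost of a tree as a single-sink cost is familiar from virtual
private network design; see \cite{FOST10}. Our contribution is to combine these
ideas so that the output is a single shortest path tree of $G$.

Section~\ref{defs} fixes the notation. Section~\ref{mrct} treats the MRCT
problem, and Sections~\ref{sroct} and~\ref{two} treat the variants.
Section~\ref{conclusion} contains closing remarks. All proofs are in the
appendix.

\section{Notations and basic facts}\label{defs}

All graphs are simple and undirected, and $n=|V|$. The input weights $w$ are
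nonnegative integers written in binary. An $\NC^2$ algorithm is a
logspace-uniform family of Boolean circuits of fan-in two, size $N^{O(1)}$ and
depth $O(\log^2N)$, where $N\ge n$ is the input length. An $\RNC^2$ algorithm
may also read random bits.

For nonnegative edge weights $\ell$, we write $\ell(P)$ for the weight of a path
$P$ and $d_\ell(u,v)$ for the distance in $G$ under $\ell$. The path joining $u$
and $v$ in a spanning tree $T$ is $T[u,v]$, and $d_T(u,v)=w(T[u,v])$. We call
$T$ an \emph{$\ell$-shortest path tree} rooted at $x$ if
$\ell(T[v,x])=d_\ell(v,x)$ for all $v\in V$.

\begin{definition}
The routing cost of a spanning tree $T$ is $c(T)=\sum_{u,v\in V}d_T(u,v)$, summed
over ordered pairs, and $\OPT$ is its minimum. When $T$ is rooted at $x$, a
vertex $v$ is \emph{below} an edge $e$ if $e$ lies on $T[v,x]$. The number of
vertices below $e$, divided by $n$, is denoted $p_T(e)$.
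\end{definition}

We record two counting identities and the existence of a centroid. All three are
well known; see \cite{WC04}.

\begin{fact}\label{basic}
Let $T$ be a spanning tree. For every root $x$ and all edge weights $\ell$,
\begin{align}
\frac{c(T)}{2n^2}&=\sum_{e\in E(T)}p_T(e)\bigl(1-p_T(e)\bigr)\,w(e),\label{load}\\
\frac1n\sum_{v\in V}\ell(T[v,x])&=\sum_{e\in E(T)}p_T(e)\,\ell(e).\label{depth}
\end{align}
Moreover, given nonnegative masses on the vertices, the root can be chosen so
that at most half of the total mass is below any edge.
\end{fact}

The next lemma, also standard, is the only parallel subroutine we need.

\begin{lemma}\label{spt}
Given $G$ and nonnegative integer edge weights $\ell$ in binary, the following
can be computed in $\NC^2$.
\begin{enumerate}
\item All distances $d_\ell(u,v)$, and hence whether $G$ is connected.
\item If $G$ is connected, an $\ell$-shortest path tree for each root and an
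$\ell$-shortest path for each pair of vertices.
\end{enumerate}
\end{lemma}

\section{A parallelized $(1+\epsilon)$-approximation for MRCT}\label{mrct}

Fix a positive integer $k$. Until Theorem~\ref{main}, the graph $G$ is connected.
We first describe the candidate trees.

\begin{definition}\label{plan}
A \emph{plan} consists of a vertex $x$ and a possibly empty list of at most
$k^2$ triples $(a_i,b_i,q_i)$, where $a_i,b_i\in V$ and $q_i\in(0,1/2]$ is a
multiple of $1/k$. To \emph{execute} the plan, choose any $w$-shortest
$a_i$-$b_i$ path $P_i$ for each $i$, put
\[
q(e)=\max\bigl(\{0\}\cup\{q_i: e\in E(P_i)\}\bigr),\qquad
\ell(e)=\bigl(1-2q(e)\bigr)\,w(e)\qquad(e\in E),
\]
and return any $\ell$-shortest path tree rooted at $x$.
\end{definition}

Note that $0\le\ell\le w$. Plans with an empty list give the trees used by Wong
\cite{Won80}. Inequality~(\ref{tangent}) bounds the cost of every candidate.

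\begin{lemma}\label{upper}
In every execution of a plan, the returned tree $T$ satisfies
\[
\frac{c(T)}{2n^2}\le\sum_i q_i^2\,w(P_i)+\frac1n\sum_{v\in V}d_\ell(v,x).
\]
\end{lemma}

Rounding an optimal tree gives a plan for which this bound is nearly optimal.

\begin{lemma}\label{good}
There is a plan every execution of which returns a tree $T$ with
$c(T)\le(1+4/k)\,\OPT$.
\end{lemma}

Trying all plans at once proves the main theorem.

\begin{theorem}\label{main}
For every constant $\epsilon>0$ there is a deterministic $\NC^2$ algorithm that,
given an undirected graph $G$ with nonnegative integer edge weights in binary,
behaves as follows.
\begin{enumerate}
\item If $G$ is disconnected, it outputs ``disconnected.''
\item Otherwise it outputs a spanning tree $T$ of $G$ with
$c(T)\le(1+\epsilon)\,\OPT$.
\end{enumerate}
\end{theorem}

Theorem~\ref{main} contains \cite[Theorem~17]{CL07}. Indeed, for polynomially
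bounded weights the circuits have size $n^{O(1)}$ and depth $O(\log^2n)$. They
never fail, and a deterministic computation has a single branch, so its output
is unambiguous.

\section{The SROCT problem}\label{sroct}

\begin{definition}[\cite{WCT00a}]
Given nonnegative requirements $r(v)$ for $v\in V$, the SROCT problem is to
minimize
\[
c^{(s)}(T)=\sum_{u,v\in V}\bigl(r(u)+r(v)\bigr)\,d_T(u,v)
=2\sum_{u,v\in V}r(u)\,d_T(u,v)
\]
over the spanning trees $T$ of $G$.
\end{definition}

Wu, Chao and Tang \cite{WCT00a} proved that, for a suitable root, every
$w$-shortest path tree is a $2$-approximation. The appendix includes a short
proof of their result. With Lemma~\ref{spt} it gives the following.

\begin{theorem}\label{sum}
There is a deterministic $\NC^2$ algorithm of ratio $2$ for the SROCT problem on
connected graphs whose weights and requirements are nonnegative integers in
binary.
\end{theorem}

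\section{Weighted $2$-MRCT problem}\label{two}

Here the input includes $s_1,s_2\in V$ and $\lambda\ge1$, and the cost of $T$ is
$\sum_{v\in V}\bigl(\lambda\,d_T(s_1,v)+d_T(s_2,v)\bigr)$. This is a known
special case of the SROCT problem (cf.\ \cite{Wu02,WC04}), so no separate
algorithm is needed.

\begin{theorem}\label{twosource}
There is a deterministic $\NC^2$ algorithm of ratio $2$ for the weighted
$2$-MRCT problem on connected graphs with nonnegative integer weights in binary,
where $\lambda\ge 1$ is given as a quotient of binary integers.
\end{theorem}

Finally, we recover the nonuniform space bound of \cite[Corollary~23]{CL07}.
This step, on which nothing above depends, uses the theorems
$\NL=\mathrm{co}\NL$ \cite{Imm88,Sze88} and $\NL\subseteq\UL/\mathrm{poly}$
\cite{RA00}. A $\UL/\mathrm{poly}$ algorithm is a nondeterministic
logarithmic-space machine with polynomial advice that produces its output on
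exactly one branch and rejects on all others.

\begin{cor}\label{ul}
When the edge weights are given in unary, the guarantees of
Theorems~\ref{main}, \ref{sum} and~\ref{twosource} are also achieved by
$\UL/\mathrm{poly}$ algorithms.
\end{cor}

\section{Conclusion}\label{conclusion}

For every fixed $\epsilon>0$, discounting a constant number of well-chosen
shortest paths turns a shortest path tree into a $(1+\epsilon)$-approximate
MRCT. Parallel approximation of the routing cost therefore needs little more
than parallel computation of distances. We have not optimized the circuit size.
Our count gives $n^{O(1/\epsilon^2)}$ plans, whereas the sequential scheme of
\cite{WLB00} runs in time $n^{O(1/\epsilon)}$. For the theorem of Chang and Lyuu,
the single choice $k=12$ serves every $\epsilon$, since it gives ratio $4/3$.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Fact~\ref{basic}]
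An edge $e$ lies on $T[u,v]$ exactly when one of $u,v$ is below $e$ and the other
is not. There are $2n^2p_T(e)(1-p_T(e))$ such ordered pairs, which gives
(\ref{load}). It lies on $T[v,x]$ for $np_T(e)$ vertices $v$, which gives
(\ref{depth}).

Given masses $\mu$, choose $x$ to minimize $\sum_v\mu(v)\,|E(T[v,x])|$. If more
than half of the mass were below some edge, the same would hold for an edge $xy$
at the root. Moving the root to $y$ would then decrease the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{spt}]
Addition and comparison of two binary integers have uniform polynomial-size
circuits of constant depth and unbounded fan-in \cite{Vol99}. So does the minimum
of $n$ integers, by comparing all pairs. Hence a $(\min,+)$ product of
$n\times n$ matrices takes depth $O(\log N)$ with fan-in two (cf.\
\cite{Wil14}). Start from the weight matrix, with $0$ on the diagonal and a
symbol $\infty$ for non-edges, and square it $\lceil\log_2n\rceil$ times. This
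proves item~1.

For item~2, let $\ell'(e)=n\ell(e)+1>0$. A simple path has fewer than $n$ edges
and $\ell$ is integral, so every $\ell'$-shortest path is $\ell$-shortest. Given
a root $x$, let each $v\ne x$ take as its parent the first neighbor $u$ with
$d_{\ell'}(v,x)=\ell'(vu)+d_{\ell'}(u,x)$. The $\ell'$-distance to $x$ strictly
decreases from child to parent. The chosen edges therefore form a spanning tree
$T$, and its paths to $x$ are $\ell'$-shortest, hence $\ell$-shortest. Finally,
an edge $e$ of $T$ lies on $T[v,x]$ exactly when $T-e$ has no $v$-$x$ path, which
item~1 decides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
Root $T$ at $x$. Applying (\ref{tangent}) to each term of (\ref{load}), with
$q=q(e)$, gives
\[
\frac{c(T)}{2n^2}\le\sum_{e\in E(T)}q(e)^2\,w(e)+\sum_{e\in E(T)}p_T(e)\,\ell(e).
\]
The first sum is at most $\sum_iq_i^2\,w(P_i)$, because
$q(e)^2\le\sum_{i:\,e\in E(P_i)}q_i^2$. The second equals
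$\frac1n\sum_vd_\ell(v,x)$ by (\ref{depth}), because $T$ is an $\ell$-shortest
path tree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{good}]
Let $T^*$ be an optimal tree. By Fact~\ref{basic} it has a root $x$ for which
$p=p_{T^*}$ is at most $1/2$ on every edge. Put
$\bar p(e)=\lfloor kp(e)\rfloor/k$, and call $e$ \emph{heavy} if $\bar p(e)>0$.
The value of $\bar p$ never decreases on the way up to $x$.

\emph{The plan.}
Consider the heavy edges that have no other heavy edge beneath them. The vertex
sets below them are disjoint and have size at least $n/k$ each, so there are at
most $k$ such edges. Climb from each of them in turn, stopping at $x$ or just
before an edge already taken. This partitions the heavy edges into at most $k$
upward paths. Cut each path wherever $\bar p$ changes, which leaves at most $k$
pieces of it. We obtain at most $k^2$ edge-disjoint upward paths $S_i$ covering
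the heavy edges, with $\bar p$ equal to a constant $q_i\in(0,1/2]$ on $S_i$. The
plan consists of $x$ and the triples $(a_i,b_i,q_i)$, where $a_i$ and $b_i$ are
the ends of $S_i$.

\emph{Its cost.}
Consider any execution, returning $T$. We have $w(P_i)\le w(S_i)$ because $P_i$
is a shortest path. Also $q(e)\ge q_i$ on $P_i$, so
\[
\ell(P_i)\le(1-2q_i)\,w(P_i)\le(1-2q_i)\,w(S_i).
\]
For $v\in V$, take the path $T^*[v,x]$ and replace each $S_i$ that it wholly
contains by $P_i$. The result is a walk from $v$ to $x$. Since $\ell\le w$ on the
edges that were kept,
\[
d_\ell(v,x)\le w(T^*[v,x])-\sum_{i:\,S_i\subseteq T^*[v,x]}2q_i\,w(S_i).
\]
We have $S_i\subseteq T^*[v,x]$ whenever $v$ is below the lowest edge of $S_i$,
and there are at least $q_in$ such vertices. Averaging over $v$ and using
(\ref{depth}),
\[
\frac1n\sum_{v\in V}d_\ell(v,x)\le\sum_{e\in E(T^*)}p(e)\,w(e)-2\sum_iq_i^2\,w(S_i).
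\]
Lemma~\ref{upper} and $w(P_i)\le w(S_i)$ now give
\[
\frac{c(T)}{2n^2}\le\sum_{e\in E(T^*)}p(e)\,w(e)-\sum_iq_i^2\,w(S_i)
=\sum_{e\in E(T^*)}\bigl(p(e)-\bar p(e)^2\bigr)\,w(e).
\]
On every edge of $T^*$ we have $0\le p-\bar p\le1/k$ and $1-p\ge1/2$, so
\[
p-\bar p^{\,2}=p(1-p)+(p-\bar p)(p+\bar p)\le p(1-p)+\frac{2p}{k}
\le\Bigl(1+\frac4k\Bigr)\,p(1-p).
\]
By (\ref{load}) for $T^*$, it follows that $c(T)\le(1+4/k)\,c(T^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Test connectivity by Lemma~\ref{spt}, and let $k=\lceil4/\epsilon\rceil$. There
are at most $n(kn^2+1)^{k^2}$ plans, and they can be listed in logarithmic space.
Execute all of them in parallel and output the first returned tree of least
routing cost. By Lemma~\ref{good}, this cost is at most $(1+\epsilon)\,\OPT$.

Each plan needs three successive uses of Lemma~\ref{spt}: on $(G,w)$ to get the
paths $P_i$, on $G$ with the integer weights $k\ell$ to get $T$, and on $(T,w)$
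to get the distances $d_T(u,v)$. The remaining work consists of a constant number
of rounds of products, iterated sums, maxima and minima of binary integers. These
have uniform polynomial-size circuits of depth $O(\log N)$ \cite{Vol99}. The
whole circuit thus has polynomial size and depth $O(\log^2N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sum}]
Compute a $w$-shortest path tree for every root and output one with least
$c^{(s)}$. As in the preceding proof, this is an $\NC^2$ computation.

Let $R=\sum_vr(v)$. If $R=0$, every tree is optimal, so assume $R>0$. Root an
optimal tree $T^*$ at a vertex $x$ given by Fact~\ref{basic} for the masses
$1/n+r(v)/R$. Let $p=p_{T^*}$, and let $\rho(e)$ be the fraction of the total
requirement that lies below $e$. Then $p+\rho\le1$, and so
$4p\rho\le(p+\rho)^2\le p+\rho$. Counting the pairs separated by each edge,
\[
\frac{c^{(s)}(T^*)}{2nR}
=\sum_{e\in E(T^*)}\bigl(p(e)+\rho(e)-2p(e)\rho(e)\bigr)\,w(e)
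\ge\frac12\sum_{e\in E(T^*)}\bigl(p(e)+\rho(e)\bigr)\,w(e).
\]
Every $w$-shortest path tree $T$ rooted at $x$ satisfies
$d_T(u,v)\le d_{T^*}(u,x)+d_{T^*}(v,x)$. Multiplying by $r(u)/(nR)$ and summing
over $u$ and $v$ gives
\[
\frac{c^{(s)}(T)}{2nR}\le\sum_{e\in E(T^*)}\bigl(\rho(e)+p(e)\bigr)\,w(e).
\]
Hence $c^{(s)}(T)\le2c^{(s)}(T^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{twosource}]
Write $\lambda=a/b$ with positive integers $a$ and $b$. Starting from $r=0$, add
$a$ to $r(s_1)$ and $b$ to $r(s_2)$. For every spanning tree, $c^{(s)}$ is then
$2b$ times the weighted two-source cost, so Theorem~\ref{sum} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ul}]
For unary weights $\ell$, deciding whether $d_\ell(u,v)\le t$ is in $\NL$: guess
a walk of fewer than $n$ edges and add up its weights. By the two theorems quoted
before the corollary, this question and its negation are both in
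$\UL/\mathrm{poly}$. A machine can therefore guess the answer and verify it, and
exactly one branch survives. Trying each $t$ up to the total weight computes
$d_\ell(u,v)$.

When $w$ is unary, all edge weights used by our algorithms are polynomially
bounded in the input length. Each algorithm is then a composition of constantly
many stages, each of which is either a batch of such distance computations or a
deterministic logarithmic-space computation. Compose the stages in the usual
way, recomputing an intermediate bit whenever it is needed. The space remains
logarithmic, and every recomputation leaves exactly one branch. The advice
consists of the advice strings for all of the polynomially many query lengths.
\end{proof}

\end{document}
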